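# Singular values and the deterministic projection complexity of the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, with singular numbers $s_k$ and $\dim H_2\ge3$. Consider the split feasibility problems with operator $A$ that have a solution of norm at most $R$. We prove that the worst-case number of projections a deterministic method needs to reach residual $\varepsilon$ is
$$\sum_{k\ge1}\log^+\frac{Rs_k}{k\varepsilon},$$
up to absolute multiplicative and additive constants. Auxiliary finite-dimensional computations are not counted. The optimal algorithm accesses $A$ only through products with $A$ and $A^*$, while the lower bound holds even when $A$ and the first constraint set are completely known.

We also give two variants that converge strongly to the solution of a strongly monotone Lipschitzian variational inequality over the solution set, and in particular to the minimum norm solution. The first exceeds the optimal count by at most an arbitrarily slowly diverging factor. The second has residual $o(n^{-1-a})$ after $n$ projections whenever $s_k=O(k^{-a})$.

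*Keywords:* Split feasibility problem, singular values, oracle complexity, minimum norm solution, variational inequality, strong convergence, cutting plane.

*2020 MSC:* 47J25, 47J20, 47B06, 90C25, 90C60.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$
It goes back to Censor and Elfving [3]. Since Byrne's CQ algorithm [2], most methods for it have been assembled from $A$, $A^*$ and the metric projections $P_C$, $P_Q$; see Xu [23] for the infinite-dimensional theory.

Building on Yamada's hybrid steepest descent method [24] and on [25], Jung [8] studied the iteration
$$x_{n+1}=P_C[I-\gamma A^*(I-P_Q)A]P_C[x_n-\alpha_nGx_n]\tag{1.2}$$
and its implicit counterpart. Here $0<\gamma<2/\|A\|^2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $G$ is a strongly monotone Lipschitzian operator, written $\mu F-\sigma V$ in [8]. His results give strong convergence to the solution of
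$$x^*\in\Gamma,\qquad\langle Gx^*,x-x^*\rangle\ge0\quad\forall x\in\Gamma.\tag{1.3}$$
For $G=I$ this is the minimum norm solution.

In (1.2) the parameters depend on $A$ only through $\|A\|$, and the residual $\operatorname{dist}(Ax_n,Q)$ can decay slowly even when $A$ has rank one. For example, take $C=\mathbb R$, $Q=[1,\infty)$, $A=G=I$, $\gamma=1/2$, $x_0=0$ and $\alpha_n\in[0,1]$. Then $\operatorname{dist}(Ax_{n+1},Q)\ge\alpha_n/2$, so the residuals are not summable. Yet the operators of image reconstruction are typically compact, and for linear equations Krylov methods gain a great deal from decaying singular values. Does this gain survive arbitrary convex constraints that are accessible only by projection? Is it compatible with strong convergence to $x^*$?

Accelerated gradient and primal–dual methods [1, 4] reach residual $\varepsilon$ with $O(1+R\|A\|/\varepsilon)$ projections, where $R$ bounds the norm of a solution. Nemirovsky [17] showed that this many products with $A$ and $A^*$ are necessary for the worst operator of a given norm. Lower bounds for proximal oracles in high dimension appear in [22].

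The closest result we know that uses spectral decay is due to Karmarkar, O'Carroll and Sidford [9, Theorem 1.5]. They solve composite bilinear games on Euclidean unit balls with $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ matrix–vector products, where $S_p$ is a Schatten class. There the non-bilinear part is known explicitly, and subproblems involving it are free. Their bound therefore does not count projections.

In this paper we determine the number of projections for each individual operator. A *deterministic method* chooses its queries to $P_C$ and $P_Q$, and its output, as arbitrary functions of $A$, $R$, $\varepsilon$ and the previous answers. Let $\operatorname{comp}(A,R,\varepsilon)$ be the least $n$ for which some such method, calling each projection at most $n$ times, returns $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ whenever $\Gamma$ contains a point of norm at most $R$. Put
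$$S(\varepsilon)=\sum_{k\ge1}\log^+\frac{s_k(A)}{k\varepsilon},\qquad\log^+=\max\{\log,0\}.$$

**Theorem 1.1.** *Suppose that $\dim H_2\ge3$. For every bounded linear $A:H_1\to H_2$ and all $R,\varepsilon>0$,*
$$\frac{S(\varepsilon/R)}{2000}-1\le\operatorname{comp}(A,R,\varepsilon)\le800\,\big(S(\varepsilon/R)+1\big).$$

Thus the order $1/\varepsilon$ can be beaten exactly when $A$ is compact. If $s_k\asymp k^{-a}$, the optimal order is $(R/\varepsilon)^{1/(1+a)}$. For two convex sets in $\mathbb R^d$, with $d\ge3$ and $\varepsilon\le R/d$, it is $d\log(eR/(d\varepsilon))$. One algorithm attains all these bounds without knowing even $\|A\|$. The restriction on $\dim H_2$ cannot be dropped (Remark 4.3).

Section 3 proves the upper bound and constructs a net and a sequence that converge strongly to the solution of (1.3). Section 4 proves the lower bound. Our algorithms compute Gaussian barycentres of polyhedra and solve finite-dimensional convex programs. These operations are assumed exact and are not counted. We make no claim about running time or about randomized methods.

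Several ingredients are borrowed. The cuts come from Tseng's forward–backward–forward step [21], and the stopping rule is an accuracy certificate in the sense of [16]. Cutting through a barycentre is due to Levin [11] and Newman [19], and log-concave priors were used for this purpose in [6]. The link between Gaussian small balls and entropy is classical [10]. Loginov et al. [12] combine extragradient cuts, Steiner points and certificates to beat Euclidean rates on the $\ell_1$ ball; see also [5] for cutting planes in saddle problems with a low-dimensional block. Our lower bound uses a resisting oracle, as in [18], together with the device of freezing nearly tight constraints from discrepancy theory [14].

## 2. Preliminaries and lemmas

We write $N_D(p)$ for the normal cone of a closed convex set $D$ at $p\in D$. Thus $p=P_Dx$ if and only if $x-p\in N_D(p)$. The singular numbers of a bounded operator are
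$$s_k(A)=\inf_{\operatorname{rank}A'<k}\|A-A'\|=\sup_{\dim X=k}\ \min_{x\in X,\ \|x\|=1}\|Ax\|,$$
where an empty supremum is $0$. They tend to zero if and only if $A$ is compact. We use the following notation:

- $\Lambda_A(s)=\sum_k\log^+(s_k(A)/s)\in[0,\infty]$ for $s>0$;
- $\mathcal N(\varepsilon)$ is the least integer $n\ge1$ with $\Lambda_A(n\varepsilon)\le n$;
- $\gamma_W$ is the standard Gaussian measure on a Euclidean space $W$.

**Lemma 2.1.** *We have $\frac12S(\varepsilon)\le\mathcal N(\varepsilon)\le2S(\varepsilon)+2$. Moreover, $\mathcal N(\varepsilon/m)\le m\mathcal N(\varepsilon)$ for all integers $m\ge1$.*

*Proof.* The last assertion follows from the definition. For $n=\mathcal N(\varepsilon)$,
$$S(\varepsilon)\le\Lambda_A(n\varepsilon)+\sum_k\log^+(n/k)\le2n.$$
Now let $n=\lceil1+S(\varepsilon)/\log2\rceil$. If $s_n(A)>n\varepsilon$, then
$$S(\varepsilon)>\log(n^n/n!)\ge(n-1)\log2\ge S(\varepsilon),$$
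which is impossible. So only indices $k<n$ contribute to $\Lambda_A(n\varepsilon)$, and $\Lambda_A(n\varepsilon)\le S(\varepsilon)\le n$. □

**Lemma 2.2** ([13, Lemma 5.12])**.** *For a log-concave probability density on a Euclidean space, every closed half-space containing the barycentre has measure at least $1/e$.*

**Lemma 2.3** ([20])**.** *The measure $\gamma_W$ of a finite intersection of symmetric slabs $\{\xi:|\langle g_i,\xi\rangle|\le c_i\}$ is at least the product of their measures.*

**Lemma 2.4.** *Let $J$ be a bounded operator on a Hilbert space $H$, let $W\subset H$ be a finite-dimensional subspace, and let $s>0$. Suppose that $g_i\in W$ and $e_i\in H$ satisfy $\|g_i+Je_i\|\le\frac32s\|e_i\|$ for $1\le i\le n$. Put*
$$\Sigma=\{\xi\in W:|\langle g_i,\xi\rangle|\le5s\|e_i\|\text{ for all }i\}.$$
*Then, for every $\xi^\circ\in W$,*
$$\gamma_W(\xi^\circ+\Sigma)\ge0.95^n\exp\big(-\tfrac12\|\xi^\circ\|^2-\Lambda_J(s)\big).$$

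*Proof.* Choose an orthonormal basis of $W$ consisting of left singular vectors of $P_WJ$, with singular values $\sigma_k\le s_k(J)$. Let $D$ be diagonal in this basis, with entries $s/\max\{s,\sigma_k\}$. Then
$$\|D\|\le1,\qquad\|DP_WJ\|\le s,\qquad\det D\ge e^{-\Lambda_J(s)}.$$
Since $Dg_i=DP_W(g_i+Je_i)-DP_WJe_i$, we have $\|Dg_i\|\le\frac52s\|e_i\|$. Hence $D^{-1}\Sigma$ is an intersection of $n$ symmetric slabs of half-width at least $2$. Lemma 2.3 gives $\gamma_W(D^{-1}\Sigma)\ge0.95^n$.

Because $\|D\|\le1$, a change of variables gives $\gamma_W(\Sigma)\ge\det D\cdot\gamma_W(D^{-1}\Sigma)$. Finally, the symmetry of $\Sigma$ yields
$$\gamma_W(\xi^\circ+\Sigma)=e^{-\|\xi^\circ\|^2/2}\int_\Sigma\cosh\langle\xi^\circ,\xi\rangle\,d\gamma_W(\xi)\ge e^{-\|\xi^\circ\|^2/2}\gamma_W(\Sigma).\qquad\square$$

The last lemma is used only in Section 4. It allows a walk to reuse the same dimensions at successively smaller scales while staying nearly orthogonal to its past.

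Put $K=1024$. Let $u(1),\dots,u(n)$ be integers, called *levels*, with $u(i)-u(i+1)\in\{0,1\}$. Suppose that level $u$ occurs at most $m_u$ times, where the positive integers $m_u$ satisfy $m_u\ge m_{u+1}$. Write
$$\delta_i=K^{u(i)},\qquad r_{ji}=u(j)-u(i)\quad(j\le i).$$

**Lemma 2.5.** *Consider a walk $w_0=0$, $w_i=w_{i-1}+16\delta_ia_i$, with unit vectors $a_i$ in a Euclidean space $Y$. After step $i$ an arbitrary vector $g_i\in Y$ is announced. One can specify subspaces $Y_i$ of codimension at most $5(m_{u(i)}-1)$, depending only on the $a_j,g_j$ with $j<i$, with the following property. If $a_l\in Y_l$ for all $l\le i$, then for $1\le j<i$:*

(a) *$a_i\perp a_j$ and $a_i\perp g_j$ if $r_{ji}=0$;*

(b) *$|\langle a_i,w_j-w_{i-1}\rangle|\le64^{r_{ji}}\delta_j$ if $r_{ji}\ge1$;*

(c) *$|\langle g_j,w_i-w_j\rangle|\le\frac14\delta_j\|g_j\|$.*

*Proof.* We may assume that each $g_j$ has norm $0$ or $1$. Fix $i$, and write $m=m_{u(i)}$ and $r_j=r_{ji}$. Call $j$ *old* if $r_j\ge1$, and let $i_0$ be the last old index, or $0$ if there is none. We take $Y_i$ to be the orthogonal complement of five families, each of at most $m-1$ vectors.

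The first two families are the $a_j$ and the $g_j$ with $i_0<j<i$. They give (a).

For the third family, assign to each old $j$ the number $l=i_0-j$, which satisfies $l<r_jm$, and the class $\lfloor m^2/(m+l)\rfloor\in\{0,\dots,m\}$. Let $j'=i_0$ if the class is $0$ or $m$. Otherwise let $j'$ be the largest index in the class of $j$. We claim that $j'-j\le(1+r_j)^2$.

- In class $m$ we have $j'=j$.
- In class $0$ we have $m<1+l/m<1+r_j$, so $l<r_jm<(1+r_j)^2$.
- In any other class, $l'=i_0-j'$ satisfies $\frac{m^2}{m+l'}-\frac{m^2}{m+l}<1$. Hence $l-l'<(1+l/m)^2<(1+r_j)^2$.

Consequently $\|w_j-w_{j'}\|\le16(1+r_j)^2\delta_j\le64^{r_j}\delta_j$. The third family consists of the nonzero vectors $w_{j'}-w_{i_0}$. Since also $a_i\perp w_{i-1}-w_{i_0}$ by (a), we obtain (b).

Next, the quadratic form $q(a)=\sum_{j\text{ old}}2^{-r_j}\langle g_j,a\rangle^2$ is the same at all steps of the level, and its trace is less than $m$. The fourth family is an orthonormal eigenbasis for its eigenvalues that are at least $1$. The vector $h=\sum_{i_0<l<i}a_l$ is orthogonal to this family, so $q(h)\le\|h\|^2\le m-1$. Thus at most $m-1$ old indices satisfy $\langle g_j,h\rangle^2\ge2^{r_j}$. The corresponding $g_j$ form the fifth family.

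Within the level, $\langle g_j,h\rangle$ changes by at most $1$ per step, and stops changing once its modulus reaches $2^{r_j/2}$. So its modulus never exceeds $2^{r_j/2}+1\le3^{r_j}$. By (a), later steps in the level of $j$ contribute nothing to (c). Summing over the subsequent levels gives
$$|\langle g_j,w_i-w_j\rangle|\le16\delta_j\sum_{r\ge1}(3/K)^r<\delta_j/4.\qquad\square$$

## 3. Iterative algorithms

The following assumptions are in force in this section:

- $H_1,H_2$ are real Hilbert spaces of any dimension, and $H=H_1\times H_2$;
- $A,C,Q$ are as in (1.1), and $\Gamma\ne\emptyset$;
- $G:C\to H_1$ is $1$-strongly monotone and $L$-Lipschitzian, with $L\ge1$.

Multiplying $G$ by a positive constant does not change (1.3), so the normalization costs nothing. We denote the unique solution of (1.3) by $x^*$.

Define the skew operator $J(x,y)=(A^*y,-Ax)$ on $H$. Replacing $A$ by an operator of rank less than $k$ shows that $s_{2k-1}(J)\le s_k(A)$. Hence $\Lambda_J\le2\Lambda_A$. For $t\ge0$ put
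$$U_t(x,y)=J(x,y)+t\,(GP_Cx,\,y),$$
and for $(p,v)\in C\times H_2$ put
$$\Psi_t(p,v)=U_t(p,v)+N_C(p)\times\{q\in Q:v\in N_Q(q)\}.$$
Normal cones are monotone, so $\Psi_t$ is monotone, and $t$-strongly monotone when $t>0$.

A *probe* at $w=(x,y)$ with parameter $s>0$ computes $(b_1,b_2)=U_tw$ and then
$$\begin{gathered}
p=P_C(x-b_1/s),\qquad q=P_Q(sy-b_2),\qquad v=y-(b_2+q)/s,\\
w'=(p,v),\qquad g=s(w-w')-U_tw+U_tw'.
\end{gathered}\tag{3.1}$$
Like a step of (1.2), a probe calls $P_C$ twice and $P_Q$ once. It evaluates each of $A$, $A^*$ and $G$ twice. When $t=0$, it needs only one call of $P_C$ and none of $G$.

We have $\nu:=s(x-p)-b_1\in N_C(p)$ and $v\in N_Q(q)$. Therefore
$$g=(\nu+A^*v+tGp,\ \ q-Ap+tv)\in\Psi_t(w').\tag{3.2}$$
With $e=w-w'$ we also have $\|g+Je-se\|\le tL\|e\|$. If $s\ge2tL$, it follows that
$$\langle g,e\rangle\ge\tfrac12s\|e\|^2,\qquad\|g+Je\|\le\tfrac32s\|e\|.\tag{3.3}$$
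No relation between $s$ and $\|A\|$ is required.

All our algorithms use the following procedure.

**Procedure** $\operatorname{CUT}(w_0,\rho,t,\alpha)$, for $w_0\in H$, $\rho,\alpha>0$ and $t\ge0$. For $n=1,2,4,\dots$, make a fresh run with $s=n\alpha/50$ and $\vartheta=2\rho/\sqrt n$.

1. For $i=1,\dots,n$, let $c_i$ be the barycentre of the standard Gaussian measure on $\operatorname{span}\{g_j:j<i\}$, conditioned on
$$\langle g_j,\xi-c_j\rangle\le0\quad\text{for all }j<i.$$
In particular $c_1=0$. Probe at $w_i=w_0+\vartheta c_i$, obtaining $w_i'=(p_i,v_i)$, $q_i$ and $g_i$.

2. Stop if there are weights $\lambda_i\ge0$, $\sum\lambda_i=1$, such that
$$\ell(w):=\sum_i\lambda_i\langle g_i,w_i'-w\rangle\le\alpha\rho^2\quad\text{whenever }\|w-w_0\|\le\rho.\tag{3.4}$$
In that case return $\bar w=(\bar p,\bar v)=\sum\lambda_iw_i'$.

The conditioning events have positive measure by Lemma 2.2. The test (3.4) is a finite-dimensional convex program, because the maximum of $\ell$ on the ball is $\ell(w_0)+\rho\|\sum\lambda_ig_i\|$. We write $\bar q=\sum\lambda_iq_i$ and $\bar g=\sum\lambda_ig_i$. Note that $\bar p\in C$ and $\bar q\in Q$.

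**Proposition 3.1.** *The procedure stops after at most $200\,\mathcal N(\alpha)+400\,tL/\alpha$ probes.*

*Proof.* Put $n_*=\max\{50\mathcal N(\alpha),100tL/\alpha\}$. It suffices to show that every run with $n\ge n_*$ succeeds, since the total number of probes is then less than $4n_*$. For such a run, $s\ge2tL$ and $\Lambda_A(s)\le\mathcal N(\alpha)\le n/50$.

Suppose that the run fails. Then every $g_i$ is nonzero. Put $W=\operatorname{span}\{g_1,\dots,g_n\}$ and
$$\Pi_i=\{\xi\in W:\langle g_j,\xi-c_j\rangle\le0\text{ for all }j\le i\}.$$
By the product structure of Gaussian measure, $c_i$ is also the barycentre of $\gamma_W$ conditioned on $\Pi_{i-1}$. Lemma 2.2 gives
$$\gamma_W(\Pi_n)\le(1-1/e)^n.\tag{3.5}$$

Apply the minimax theorem to the simplex of weights and the ball of radius $\rho$ about $w_0$ in $w_0+W$. It yields $w^\circ=w_0+\vartheta\xi^\circ$, with $\xi^\circ\in W$ and $\|\xi^\circ\|\le\sqrt n/2$, such that $\langle g_i,w_i'-w^\circ\rangle\ge\alpha\rho^2$ for all $i$. With $e_i=w_i-w_i'$, we deduce from (3.3) that
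$$\vartheta\langle g_i,c_i-\xi^\circ\rangle=\langle g_i,w_i-w^\circ\rangle\ge\tfrac12s\|e_i\|^2+\alpha\rho^2\ge\sqrt{2s\alpha}\,\rho\|e_i\|=5s\vartheta\|e_i\|.$$
Thus $\Pi_n$ contains the set $\xi^\circ+\Sigma$ of Lemma 2.4, and
$$\gamma_W(\Pi_n)\ge0.95^n\exp(-n/8-n/25)>0.8^n.$$
This contradicts (3.5). □

**Theorem 3.2.** *Suppose that $\Gamma$ contains a point $z$ with $\|z\|\le R$. Then $\operatorname{CUT}(0,\sqrt2R,0,\varepsilon/(2R))$ returns $\bar p\in C$ with $\operatorname{dist}(A\bar p,Q)\le\varepsilon$ after at most $400\,\mathcal N(\varepsilon/R)$ probes.*

*Proof.* The count follows from Proposition 3.1 and Lemma 2.1. By (3.2) with $t=0$, for every $y\in H_2$,
$$\begin{aligned}\langle g_i,w_i'-(z,y)\rangle&=\langle\nu_i,p_i-z\rangle+\langle v_i,q_i-Az\rangle+\langle y,Ap_i-q_i\rangle\\&\ge\langle y,Ap_i-q_i\rangle.\end{aligned}$$
Average with the weights $\lambda_i$ and maximize over $\|y\|\le R$. Then (3.4) gives $R\|A\bar p-\bar q\|\le\varepsilon R$. □

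We turn to the variational inequality (1.3). For $t>0$, let $x(t)\in C$ be the unique solution of the strongly monotone problem
$$\langle t^2Gx(t)+A^*(I-P_Q)Ax(t),\ x-x(t)\rangle\ge0\quad\forall x\in C.\tag{3.6}$$
Put $y(t)=t^{-1}(I-P_Q)Ax(t)$ and $w(t)=(x(t),y(t))$, so that $0\in\Psi_t(w(t))$. This Tikhonov path plays the role of the implicit net of [8]. It is used only in the analysis, and part (i) below is the standard regularization argument.

**Proposition 3.3.** *Put $w^*=(x^*,0)$.*

(i) *$\|w(t)-w^*\|\le\|Gx^*\|$ for all $t>0$, and $w(t)\to w^*$ as $t\to0$.*

*Now let $t>0$, $0<\theta\le1/10$ and $w_0\in H_1\times\{0\}$, and let $\bar w=(\bar p,\bar v)$ be returned by $\operatorname{CUT}(w_0,\rho,t,t\theta^2)$.*

(ii) *If $\|w(t)-w_0\|\le\rho$, then $\|\bar w-w(t)\|\le\theta\rho$.*

(iii) *If $\|\bar w-w_0\|\le\rho/2$, then $\|\bar w-w(t)\|\le\theta\rho$ and*
$$\operatorname{dist}(A\bar p,Q)\le t(\|\bar v\|+2\theta^2\rho)\le t\rho.$$

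*Proof.* (i) Since $Ax^*\in Q$, we have $\langle y(t),Ax(t)-Ax^*\rangle\ge t\|y(t)\|^2$. Taking $x=x^*$ in (3.6) and using strong monotonicity, we obtain
$$\|w(t)-w^*\|^2\le\langle Gx^*,x^*-x(t)\rangle.\tag{3.7}$$
This proves the bound. It also shows that $\operatorname{dist}(Ax(t),Q)=t\|y(t)\|\to0$, so all weak cluster points of $x(t)$ as $t\to0$ lie in $\Gamma$. By (1.3), the upper limit of the right side of (3.7) is at most $0$.

(ii) Put $\Delta=\|\bar w-w(t)\|$. Strong monotonicity of $\Psi_t$ gives
$$\ell(w(t))\ge t\sum\lambda_i\|w_i'-w(t)\|^2\ge t\Delta^2.\tag{3.8}$$
Now apply (3.4).

(iii) By monotonicity,
$$\ell(\bar w)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle g_i-g_j,w_i'-w_j'\rangle\ge0.$$
Applying (3.4) on the ball of radius $\rho/2$ about $\bar w$ gives
$$\ell(\bar w)+\tfrac12\rho\|\bar g\|\le t\theta^2\rho^2.\tag{3.9}$$
If $\Delta>\rho/2$, then (3.8) and (3.9) give $t\Delta^2\le\ell(\bar w)+\|\bar g\|\Delta\le2t\theta^2\rho\Delta$, which is impossible. So $\Delta\le\rho/2$, and (ii) applies. Finally, $\|\bar g\|\le2t\theta^2\rho$ by (3.9), and the second component of $\bar g$ is $\bar q-A\bar p+t\bar v$. □

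First we obtain a strongly convergent net whose cost is nearly optimal for every operator.

**Theorem 3.4.** *Let $\omega(t)\ge100$ be integers with $\omega(t)\to\infty$ as $t\to0$, however slowly. Let $x_t\in C$ be the first component returned by $\operatorname{CUT}(0,\omega(t)^{1/4},t,t/\omega(t))$. Then, as $t\to0$,*
$$x_t\to x^*\quad\text{strongly},\qquad\operatorname{dist}(Ax_t,Q)=o(t).$$
*The number of probes used to compute $x_t$ is at most*
$$200\,\mathcal N(t/\omega(t))+400L\,\omega(t)\le200\,\omega(t)\,(\mathcal N(t)+2L).$$

*Proof.* Here $\rho=\omega^{1/4}\to\infty$ and $\theta=\omega^{-1/2}$. For small $t$ we have $\|w(t)\|\le2\rho/5$. Proposition 3.3(ii) then gives $\|\bar w-w(t)\|\le\omega^{-1/4}$ and $\|\bar w\|\le\rho/2$. By part (i), $\bar w\to(x^*,0)$. Part (iii) gives the residual estimate. The count follows from Proposition 3.1 and Lemma 2.1. □

Next we define a sequence, which avoids the factor $\omega$ under polynomial decay. Choose any $x_0\in H_1$ and $\rho_0>0$, and put $t_j=2^{-j}$. At stage $j\ge0$, let $\bar w_j=(\bar p_j,\bar v_j)$ be returned by $\operatorname{CUT}((x_j,0),\rho_j,t_j,t_j/100)$, and set
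$$(x_{j+1},\rho_{j+1})=\begin{cases}(\bar p_j,\ \rho_j/2)&\text{if }\|\bar w_j-(x_j,0)\|\le\rho_j/2,\\(x_j,\ 2\rho_j)&\text{otherwise.}\end{cases}\tag{3.10}$$
In the first case we call the stage *accepted*. The algorithm needs no knowledge of $\|A\|$, the singular numbers, $L$ or $\|x^*\|$.

**Theorem 3.5.** *The sequence generated by (3.10) eventually lies in $C$, converges strongly to $x^*$, and satisfies $\operatorname{dist}(Ax_j,Q)=o(2^{-j})$. Stage $j$ uses at most $20000\,(\mathcal N(2^{-j})+2L)$ probes.*

*If $s_k(A)=O(k^{-a})$ for some $a\ge0$, the latest iterate available after $n$ probes has residual $o(n^{-1-a})$.*

*Proof.* Put $d_j=\|w(t_j)-w^*\|$, so that $d_j\to0$. We apply Proposition 3.3 with $\theta=1/10$.

Step 1. *Infinitely many stages are accepted.* By part (ii), stage $j$ is accepted whenever
$$\|x_j-x^*\|+d_j\le2\rho_j/5.\tag{3.11}$$
If all late stages were rejected, then $x_j$ would be eventually constant and $\rho_j\to\infty$. Thus (3.11) would eventually hold, a contradiction.

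Step 2. *The radius controls both errors.* For $j$ beyond the first accepted stage, let $i=i(j)<j$ be the last accepted stage before $j$. Then $i(j)\to\infty$, $x_j=\bar p_i\in C$, and $\rho_j=2^{j-i-2}\rho_i\ge\rho_i/2$. Part (iii) yields
$$\|x_j-x^*\|\le\rho_j/5+d_{i(j)},\qquad\operatorname{dist}(Ax_j,Q)\le t_i\rho_i=4t_j\rho_j.\tag{3.12}$$

Step 3. *The radius tends to zero.* If such a stage $j$ is rejected, then (3.11) fails, and (3.12) gives $\rho_j<5(d_{i(j)}+d_j)$. In either case,
$$\rho_{j+1}\le\max\{\rho_j/2,\ 10(d_{i(j)}+d_j)\}.\tag{3.13}$$
Hence $\rho_j\to0$, and (3.12) proves both convergence assertions.

Step 4. *The count.* The bound for one stage follows from Proposition 3.1 and Lemma 2.1. Suppose that $s_k(A)\le ck^{-a}$. Since $\sum_k\log^+(X/k)\le X$ for $X>0$, we get $S(t)\le(1+a)(c/t)^{1/(1+a)}$. Stages $0,\dots,j$ therefore use $O(2^{j/(1+a)})$ probes in total. If $x_j$ is the latest iterate after $n$ probes, then $2^{-j}=O(n^{-1-a})$. □

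The choice $G=I$ also gives an estimate that is uniform in $C$ and $Q$.

**Corollary 3.6.** *Suppose that $s_k(A)\le ck^{-a}$ with $a\ge0$, and that $\Gamma$ contains a point of norm at most $R$. Take $G=I$, $x_0=0$ and $\rho_0=5R$ in (3.10). Then $x_j$ converges strongly to the minimum norm solution. For $0<\varepsilon\le R$, after $O((R/\varepsilon)^{1/(1+a)})$ probes all further iterates lie in $C$ and have residual at most $\varepsilon$. The implied constant depends only on $a$ and $c$.*

*Proof.* Here $d_j\le\|x^*\|\le R$, so stage $0$ is accepted by (3.11). By (3.13), $\rho_j\le20R$ for all $j$. Hence (3.12) gives $\operatorname{dist}(Ax_j,Q)\le80R\,2^{-j}$ for $j\ge1$. Now use Step 4 above. □

## 4. The matching lower bound

**Theorem 4.1.** *Let $\dim H_2\ge3$, let $R,s>0$, and let $n\ge1$ be an integer with $\Lambda_A(s)>1000n$. There is a finite-dimensional subspace $C\subset H_1$ with the following property.*

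*For every deterministic method that knows $A$ and $C$, calls $P_Q$ fewer than $n$ times and returns a point $x\in C$, there is a polytope $Q$ such that $\Gamma$ contains a point of norm at most $R$ and*
$$\operatorname{dist}(Ax,Q)\ge\frac{Rs}{289\,n}.$$

*Proof.* We answer the queries while moving two vectors. The first, $w_i$, will produce a solution. The second, $\tau_i$, will certify that the answers stay away from $A(C)$. The proof has five steps.

Step 1. *The subspaces and the levels.* By the max–min formula for singular numbers, the restriction of $A$ to some finite-dimensional subspace still satisfies $\Lambda(s)>1000n$. Take a singular value decomposition $Af_j=\sigma_je_j$ of this restriction, with $\sigma_1\ge\sigma_2\ge\dots>0$. Let
$$d_u=\#\{j:\sigma_j\ge sK^{2u}\},\qquad u=0,\dots,u_{\max},$$
where $u_{\max}$ is the last integer with $d_u\ge1$. Let $k(u)\ge0$ be the largest integer with $2^{k(u)+1}-1\le\max\{1,d_u/3\}$, and put $m_u=\lceil2^{k(u)}/6\rceil$. Then $2^{k(u)}>d_u/12$ and $m_u\ge m_{u+1}$. Moreover,
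$$\sum_um_u\ge\frac1{72}\sum_ud_u\ge\frac{\sum_j\log^+(\sigma_j/s)}{72\log K^2}>n.$$
List the levels $u_{\max},\dots,0$ in decreasing order, repeating level $u$ exactly $m_u$ times. Let $u(1),\dots,u(n)$ be the first $n$ entries, and define $\delta_i$ and $r_{ji}$ as in Lemma 2.5.

For each value $k$ taken by $k(u)$, put
$$E_k=\operatorname{span}\{e_j:2^k\le j<2^{k+1}\},\qquad u_k=\max\{u:k(u)=k\}.$$
The singular values belonging to $E_k$ are at least $sK^{2u_k}$. Let $E=\bigoplus E_k$, and let $C$ be the span of the corresponding $f_j$. Then $A(C)=E$.

Choose mutually orthogonal subspaces $F_k\subset E^\perp$ of dimension $2^k+1$. There is room for them, since
$$\sum_{k\le k(0)}(2\cdot2^k+1)\le3(2^{k(0)+1}-1)\le\max\{3,d_0\}\le\dim H_2.$$
Put $F=\bigoplus F_k$ and $Z=E\oplus F$. Let $T:Z\to Z$ act on $E_k\oplus F_k$ as multiplication by $K^{u_k}$, and put $\kappa=Rs/(17\sqrt n)$.

The final set will be $Q=\kappa T\widetilde Q$ with $\widetilde Q\subset Z$. Write the orthogonal projection of the $i$th query onto $Z$ as $\kappa Ty_i$, and write our answer as $\kappa Tp_i$. Put $\nu_i=T^2(y_i-p_i)$. The answer is correct if
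$$p_i\in\widetilde Q\quad\text{and}\quad\langle\nu_i,q-p_i\rangle\le0\quad\forall q\in\widetilde Q.\tag{4.1}$$
We may assume that the method makes exactly $n-1$ queries. We treat $Ax$ as an $n$th query, so that $y_n\in E$.

Step 2. *The two walks and the invariants.* Starting from $w_0=\tau_0=0$, we construct
$$w_i=w_{i-1}+16\delta_ia_i\in E,\qquad\tau_i=\tau_{i-1}+16\delta_ib_i\in F.$$
Apply Lemma 2.5 to the first walk with announced vectors $P_E\nu_j$, and to the second with announced vectors $P_Fp_j$.

Given $y_i$, put $k=k(u(i))$ and $m=m_{u(i)}$. Choose unit vectors $a_i\in E_k$ and $b_i\in F_k$ in the subspaces provided by the lemma. Require in addition that $b_i\perp\tau_{i-1}$, and that $a_i\perp p_j-w_{i-1}$ and $b_i\perp\nu_j$ for all earlier $j$ of the same level. This imposes at most $6(m-1)<2^k$ linear conditions on $a_i$, and at most $6(m-1)+1$ on $b_i$, so the choice is possible. Choose the signs so that
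$$\langle a_i,y_i-w_{i-1}\rangle\le0\le\langle b_i,y_i\rangle.\tag{4.2}$$
Together with Lemma 2.5(a), these choices give
$$\langle a_i,\nu_j\rangle=\langle b_i,\nu_j\rangle=\langle a_i,p_j-w_{i-1}\rangle=\langle b_i,p_j\rangle=0\qquad(j<i,\ r_{ji}=0).\tag{4.3}$$

Put $c_{li}=64^{r_{li}}\delta_l\delta_i$, and define the compact symmetric convex sets
$$\begin{aligned}
B_i&=\{v\in Z:\ \|v\|\le\delta_i,\ \ |\langle\tau_l,v\rangle|\le c_{li}\text{ for }1\le l\le i\},\\
\Phi_i&=\{\varphi:Z\to\mathbb R\text{ affine}:\ \|\nabla\varphi\|\le\delta_i,\ \ |\varphi(w_l)|\le c_{li}\text{ for }1\le l\le i\}.
\end{aligned}$$
We shall choose $p_i$ so that
$$\langle\nu_i,p_i-w_i\rangle\ge h_i:=\max_{v\in B_i}\langle\nu_i,v\rangle,\tag{4.4}$$
$$\langle\tau_i,p_i\rangle\ge\eta_i:=\max_{\varphi\in\Phi_i}\varphi(p_i).\tag{4.5}$$

The set $B_i$ contains the ball of radius $\delta_i$ in $E$. The set $\Phi_i$ contains the constant $\delta_i^2$ and the functions $\delta_i\langle b,\cdot\rangle$ for unit $b\in F$. Hence
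$$h_i\ge\delta_i\|P_E\nu_i\|,\qquad\eta_i\ge\max\{\delta_i^2,\ \delta_i\|P_Fp_i\|\}.\tag{4.6}$$
For $l\le j<i$ we have $c_{li}=16^{-r_{ji}}c_{lj}$. It follows that
$$B_i\subset16^{-r_{ji}}B_j,\qquad\Phi_i\subset16^{-r_{ji}}\Phi_j.\tag{4.7}$$
If $r_{ji}\ge1$, the same identity, Lemma 2.5(b) and $b_i\perp\tau_{i-1}$ give
$$\delta_ib_i\in\tfrac1{16}B_j,\qquad\delta_i\langle a_i,\cdot-w_{i-1}\rangle\in\tfrac1{16}\Phi_j,\qquad\delta_i\langle b_i,\cdot\rangle\in\tfrac1{16}\Phi_j.\tag{4.8}$$

Step 3. *An answer satisfying (4.4) and (4.5) exists.* Assume that both hold for all $j<i$, and abbreviate $a=a_i$, $b=b_i$, $\delta=\delta_i$. For $\beta\in[0,1]$ put
$$D_i(\beta)=w_i+\beta\delta(2b-14a)+B_i.$$
Let $p(\beta)$ be the point of $\operatorname{conv}(\{p_1,\dots,p_{i-1}\}\cup D_i(\beta))$ nearest to $y_i$ in the norm $\|T\cdot\|$. This compact convex set varies continuously in the Hausdorff metric, so $p(\beta)$ is continuous. Let $I_1$ and $I_2$ be the sets of $\beta$ for which the choice $p_i=p(\beta)$ satisfies (4.4) and (4.5), respectively. Both sets are closed.

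Fix $\beta$, and write $p=p(\beta)$ and $\nu=T^2(y_i-p)$. The nearest point property gives
$$\langle\nu,p-w_i\rangle\ge\max_{v\in B_i}\langle\nu,v\rangle+\beta\delta\langle\nu,2b-14a\rangle.\tag{4.9}$$
In particular, $0\in I_1$.

Write $p=\lambda q+\sum_{j<i}\pi_jp_j$ as a convex combination with $q\in D_i(\beta)$, and put
$$X=\sum_{j:\,r_{ji}\ge1}\pi_j\eta_j.$$
For $\varphi\in\Phi_i$, we estimate the affine function $\psi=\langle\tau_i,\cdot\rangle-\varphi$ at each point of this combination.

- If $r_{ji}=0$, then $\langle\tau_i,p_j\rangle=\langle\tau_j,p_j\rangle$ by (4.3). So $\psi(p_j)\ge0$ by (4.5) and (4.7).
- If $r_{ji}\ge1$, then Lemma 2.5(c), (4.5) and (4.6) give $\langle\tau_i,p_j\rangle\ge\frac34\eta_j$. By (4.7), $\psi(p_j)\ge\frac12\eta_j$.
- Since $\langle\tau_i,b\rangle=16\delta$ and $c_{ii}=\delta^2$, we have $\langle\tau_i,q\rangle\ge(32\beta-1)\delta^2$. Also $\varphi(q)\le\delta^2+\delta\|q-w_i\|\le(2+15\beta)\delta^2$.

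Therefore
$$\psi(p)\ge(17\beta-3)\lambda\delta^2+X/2.$$
This shows that $1\in I_2$, and that $\beta\in I_2$ whenever $X\ge6\lambda\delta^2$.

Suppose instead that $X<6\lambda\delta^2$. We have $\langle a,q-w_{i-1}\rangle\ge\delta$ and $\langle b,q\rangle\le3\delta$. By (4.3) and (4.8),
$$\langle a,p-w_{i-1}\rangle\ge\lambda\delta-\frac X{16\delta}\ge\frac{\lambda\delta}2,\qquad\langle b,p\rangle\le3\lambda\delta+\frac X{16\delta}\le\frac{7\lambda\delta}2.$$
The vectors $a$ and $b$ are eigenvectors of $T^2$ with the same eigenvalue $K^{2u_k}$. Hence (4.2) gives
$$\langle\nu,2b-14a\rangle\ge K^{2u_k}\big(14\langle a,p-w_{i-1}\rangle-2\langle b,p\rangle\big)\ge0.$$
By (4.9), $\beta\in I_1$.

Thus the nonempty closed sets $I_1$ and $I_2$ cover $[0,1]$. By connectedness they have a common point $\beta$. We take $p_i=p(\beta)$.

Step 4. *All answers come from one polytope.* Put
$$\widetilde Q=\operatorname{conv}\{p_1,\dots,p_n,w_n\},\qquad O_j=\{q\in Z:\langle\nu_j,q-p_j\rangle\le0\}.$$
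To prove (4.1), we must show that $\widetilde Q\subset O_j$ for every $j$. By construction and (4.4), $O_j$ contains $p_1,\dots,p_j$ and $w_j$.

We claim that $D_i(\beta)\subset O_j$ for all $i>j$ and all $\beta$. Write a point of $D_i(\beta)$ as
$$q=w+2\beta\delta_ib_i+v,\qquad w\in[w_{i-1},w_i],\quad v\in B_i.$$
If $r_{ji}=0$, then (4.3) and (4.7) give $\langle\nu_j,q-w_j\rangle=\langle\nu_j,v\rangle\le h_j$. If $r_{ji}\ge1$, then Lemma 2.5(c) and (4.6)–(4.8) give
$$\langle\nu_j,q-w_j\rangle\le\big(\tfrac14+\tfrac2{16}+\tfrac1{16}\big)h_j\le h_j.$$
In both cases (4.4) shows that $q\in O_j$, which proves the claim.

Induction on $i$ now gives $p_i\in O_j$ for all $i$. For $j<n$ we also have $w_n\in D_n(0)\subset O_j$. Hence (4.1) holds. Run on $Q=\kappa T\widetilde Q$, the method receives exactly our answers.

Step 5. *The solution and the residual.* The directions within one level are orthonormal, and a level $u$ that uses block $k$ satisfies $u\le u_k$. The Cauchy–Schwarz inequality in each block gives
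$$\max\{\|T^{-1}w_n\|,\ \|T^{-1}\tau_n\|\}\le16\Big(\sum_{r\ge0}K^{-2r}\Big)^{1/2}\sqrt n\le17\sqrt n.$$
Let $z\in C$ satisfy $Az=\kappa Tw_n$. Then $z\in\Gamma$. The singular values in block $k$ are at least $sK^{2u_k}$, so
$$\|z\|\le(\kappa/s)\|T^{-1}w_n\|\le R.$$
Finally, $y_n\in E$ is orthogonal to $\tau_n$, and $\langle\tau_n,p_n\rangle\ge\delta_n^2\ge1$ by (4.5) and (4.6). Therefore
$$\operatorname{dist}(Ax,Q)=\kappa\|T(p_n-y_n)\|\ge\frac{\kappa\langle\tau_n,p_n\rangle}{\|T^{-1}\tau_n\|}\ge\frac{\kappa}{17\sqrt n}=\frac{Rs}{289\,n}.\qquad\square$$

*Proof of Theorem 1.1.* The upper bound follows from Theorem 3.2 and Lemma 2.1.

For the lower bound put $n=\lceil\mathcal N(\varepsilon/R)/1000\rceil-1$. If $n\ge1$, the minimality of $\mathcal N(\varepsilon/R)$ gives $\Lambda_A(s)>1000n$ for $s=1000n\varepsilon/R$. By Theorem 4.1, no method with fewer than $n$ calls of $P_Q$ can guarantee a point of $C$ with residual at most $\varepsilon$. Thus $\operatorname{comp}(A,R,\varepsilon)\ge n$, which is trivially true for $n=0$ as well. Lemma 2.1 completes the proof. □

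Evaluating $S$ gives the following corollary.

**Corollary 4.2.** *Let $\dim H_2\ge3$. In (i)–(iii), $A$ and $R$ are fixed and $\varepsilon\to0$.*

(i) *If $s_k(A)\asymp k^{-a}$ with $a\ge0$, then $\operatorname{comp}(A,R,\varepsilon)\asymp(R/\varepsilon)^{1/(1+a)}$. The strongly convergent method of Corollary 3.6 attains this order.*

(ii) *$\operatorname{comp}(A,R,\varepsilon)=o(1/\varepsilon)$ if and only if $A$ is compact.*

(iii) *If $s_k(A)\asymp\exp(-ck^b)$ with $b,c>0$, then $\operatorname{comp}(A,R,\varepsilon)\asymp(\log(R/\varepsilon))^{1+1/b}$.*

(iv) *If $A$ is the identity of $\mathbb R^d$ and $\varepsilon\le R/d$, then $1+\operatorname{comp}(A,R,\varepsilon)\asymp d\log(eR/(d\varepsilon))$, with absolute constants.*

*Proof.* Parts (i) and (iii) follow by comparing $S$ with an integral. In (iv),
$$S(\varepsilon/R)=d\log\frac R{d\varepsilon}+\log\frac{d^d}{d!},$$
and the last term lies between $(d-1)\log2$ and $d$.

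For (ii), a noncompact operator satisfies the hypothesis of (i) with $a=0$. If $A$ is compact, then $\Lambda_A(\delta)<\infty$ for every $\delta>0$. Hence $\mathcal N(\varepsilon)\le\lceil\delta/\varepsilon\rceil$ for all small $\varepsilon$. □

For example, the Radon transform from $L^2$ of the disc to the usual weighted $L^2$ space has $s_k\asymp k^{-1/4}$ [15, Section IV.3]. Over arbitrary closed convex constraints on the image and the data, its deterministic projection complexity is therefore of order $(R/\varepsilon)^{4/5}$.

**Remark 4.3.** The lower bound fails when $\dim H_2\le2$. Let $H_2=\mathbb R^2$ and $Ax=\langle a,x\rangle e_1$ with $\|a\|=1$, and put $M=R^2/(4\varepsilon)$. If a closed convex set $D$ contains a point $z$ with $\|z\|\le R$, then $p=P_D(Mu)$ satisfies
$$M\langle u,z-p\rangle\le\langle p,z-p\rangle\le R^2/4.$$
So the segment joining $P_Q(\pm Me_2)$ contains a known point within $\varepsilon$ of some $\xi e_1$. Likewise, the segment joining $P_C(\pm Ma)$ contains a point $z'$ with $\operatorname{dist}(Az',Q)\le\varepsilon$. Return a point $x$ of the latter segment for which $\langle a,x\rangle$ is nearest to $\xi$. Then $Ax$ lies between $\xi e_1$ and $Az'$, so its distance from $Q$ is at most $\varepsilon$. Four projections suffice for every $\varepsilon$, although $S(\varepsilon/R)\to\infty$. The case $H_2=\mathbb R$ is similar.

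**Remark 4.4.** The condition $\mathcal N(\varepsilon/R)\le n$ is equivalent to
$$\varepsilon\ge\frac Rn\,\sup_{d\ge1}e^{-n/d}\big(s_1(A)\cdots s_d(A)\big)^{1/d}.$$
For compact $A$, the supremum is within an absolute factor of the least radius for which $\lceil e^n\rceil$ balls cover the image of the unit ball [7]. So, up to constant factors in the residual and in $n$, Theorem 1.1 replaces $\|A\|$ in the classical rate $R\|A\|/n$ by the $n$th entropy number of $A$.
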